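# The Price of Strong Locking in Semantic Language Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner is strongly **Bc**-locking if every text for a target language has a prefix after which no data from that language can provoke a wrong conjecture. Kötzing, Schirneck and Seidel (2017) established this normal form for partially set-driven learners under every restriction that allows for simulation on equivalent text. They asked whether it also holds for full-information learners.

We show that it does not. The restriction that fails is semantic and delayable: it asks for monotonicity and at most $n$ semantic mind changes, for any $n\ge 4$. We also determine the size of the failure up to one mind change. For every $n\ge3$ there is a class that is monotonically learnable with $n$ semantic mind changes, but for which every strongly **Bc**-locking monotone learner needs at least $2n-3$. Conversely, $2n-2$ always suffice. The doubling comes from the interplay of the two requirements: if monotonicity is not demanded, every bound on the number of semantic mind changes can be preserved exactly.

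**Keywords:** behaviorally correct learning, language identification in the limit, locking sequence, mind change, monotone learning, normal form

## 1. Introduction

In the model of Gold (1967), a computable learner reads an enumeration of an unknown language, called a *text*, and answers each new datum with a program. It succeeds in the *explanatory* sense (**Ex**) if its answers settle on one program for the language. It succeeds in the *behaviorally correct* sense (**Bc**; Case and Lynes, 1982; Osherson and Weinstein, 1982) if almost all its answers are programs for the language.

By an argument of Blum and Blum (1975), a successful learner has a *locking sequence* for each target, a finite input after which it is correct however the presentation continues. A particular text may nevertheless avoid all locking sequences. For instance, a learner may be right on every prefix of the ascending text for $\mathbb N$, and yet make one wrong guess the first time a number arrives out of order. Learners that lock on every text are called *strongly locking*. This property is convenient in proofs, so one would like to assume it without giving up the other properties of the learner.

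For explanatory learning this is possible in great generality. Fulk (1990) obtained the normal form for unrestricted learners, and Kötzing and Palenta (2016) obtained it under all *delayable* restrictions. For behaviorally correct learning, Kötzing, Schirneck and Seidel (2017, Theorem 5) proved it under all restrictions that *allow for simulation on equivalent text*, which include the delayable ones. However, their theorem applies only to *partially set-driven* learners, which ignore the order of the data. They left the full-information case open.

The known special cases point towards a positive answer. Non-U-shaped learners, which never abandon a correct conjecture, are automatically strongly **Bc**-locking (Kötzing et al., 2017, Theorem 7). Unrestricted **Bc**-learners can be made partially set-driven (see Doskoč and Kötzing, 2020a), and semantically conservative ones can be made set-driven (Doskoč and Kötzing, 2020b), so the normal form holds for both.

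We answer the question in the negative by combining two established requirements. A *monotone* learner never removes a member of the target from its conjecture (Jantke, 1991; Wiehagen, 1991). A *semantic mind change* is a change of the conjectured set; bounds on such changes were studied by Jain, Stephan and Terwijn (2004). Trade-offs between monotonicity and syntactic mind changes were given by Lange and Zeugmann (1995) and Kinber and Stephan (1995). The trade-off found here has no counterpart in explanatory learning, by the theorem of Kötzing and Palenta.

Sections 2 and 3 contain the definitions. In Section 4 we construct, for each $n\ge3$, a class with a monotone learner making $n$ semantic mind changes, for which strongly **Bc**-locking monotone learners need $2n-3$. Our learner is consistent and abandons a correct conjecture at most once. Hence the theorem on non-U-shaped restrictions cannot be extended to allow even one U-shape.

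In Section 5 we show that this lower bound is optimal up to one mind change. The main step is a new normal form: every **Bc**-learner with at most $n$ semantic mind changes can be replaced by a strongly **Bc**-locking learner with the same bound. Section 6 lists what remains open. The proof of the normal form is in the appendix.

## 2. Language Learning in the Limit

We use the notation of Kötzing et al. (2017). Let $(\varphi_e)_{e\in\mathbb N}$ be an acceptable numbering of the partial computable functions and $W_e=\mathrm{dom}(\varphi_e)$. A *language* is a computably enumerable (c.e.) set. We identify $\mathbb N$ with $\mathbb N^3$ by a computable bijection $\langle\cdot,\cdot,\cdot\rangle$.

A *text* is a map $T\colon\mathbb N\to\mathbb N\cup\{\#\}$, and $T[t]$ is its prefix of length $t$. The *content* of a sequence is the set of numbers occurring in it. A text for $L$ is one with content $L$. We write $\mathrm{Seq}(L)$ for the set of finite sequences over $L\cup\{\#\}$, $\varepsilon$ for the empty sequence, $\diamond$ for concatenation and $\sqsubseteq$ for the prefix relation.

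A full-information learner, or **G**-learner, is a partial computable function $h$ on finite sequences. Its *learning sequence* on $T$ is $p(t)=h(T[t])$. If $h(\sigma)$ is undefined, we read $W_{h(\sigma)}$ as $\emptyset$. We specify learners by uniformly enumerating the sets $W_{h(\sigma)}$; the S-m-n Theorem then provides a total learner.

A *restriction* is a predicate on a total learning sequence and a text. We need

$$\begin{aligned}
\mathbf{Bc}(p,T)&\Leftrightarrow \exists i_0\,\forall i\ge i_0\colon W_{p(i)}=\mathrm{content}(T);\\
\mathbf{Mon}(p,T)&\Leftrightarrow \forall i\le j\colon W_{p(i)}\cap\mathrm{content}(T)\subseteq W_{p(j)};\\
\mathbf{Cons}(p,T)&\Leftrightarrow \forall i\colon \mathrm{content}(T[i])\subseteq W_{p(i)}.
\end{aligned}$$

Juxtaposition denotes conjunction. A learner $\mathbf{TxtG}\delta$*-learns* a class $\mathcal L$ if, on every text for a member of $\mathcal L$, its learning sequence is total and satisfies $\delta$.

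A restriction $\delta$ is *semantic* if it depends only on $T$ and the sets $W_{p(i)}$. It is *delayable* if the following holds for all texts $T,T'$ with equal content and all unbounded non-decreasing $r$: whenever $\delta(p,T')$ and $\mathrm{content}(T'[r(i)])\subseteq\mathrm{content}(T[i])$ for all $i$, we have $\delta(p\circ r,T)$. It *allows for simulation on equivalent text* if this implication holds at least when all the inclusions are equalities.

A sequence $\sigma\in\mathrm{Seq}(L)$ is a **Bc**-*locking sequence* for $h$ on $L$ if $W_{h(\sigma\diamond\tau)}=L$ for all $\tau\in\mathrm{Seq}(L)$. The learner is *strongly* **Bc**-*locking on* $L$ if every text for $L$ has such a prefix. We call a learner for $\mathcal L$ strongly **Bc**-locking if it is so on every member of $\mathcal L$. Our lower bound therefore also applies if locking is demanded on all languages the learner happens to learn.

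## 3. Semantic Mind Changes

When mind changes are counted, a learner is customarily allowed to wait before making its first guess. We let initial conjectures for $\emptyset$ play this role. Thus a position $i$ is a *semantic mind change* of $p$ if $W_{p(i)}\ne W_{p(i+1)}$ and $W_{p(j)}\neq\emptyset$ for some $j\le i$. We define

$$\mathbf{Smc}_n(p,T)\Leftrightarrow p\text{ has at most }n\text{ semantic mind changes}.$$

**Proposition 1** *The restrictions $\mathbf{Smc}_n$ and $\mathbf{MonSmc}_n$ are semantic and delayable. In particular, they allow for simulation on equivalent text.*

**Proof** Both are semantic by definition. Let $r$ be non-decreasing. If $p$ is monotone with respect to a language, so is $p\circ r$. Each semantic mind change $i$ of $p\circ r$ yields one of $p$ in the interval $[r(i),r(i+1))$, and these intervals are disjoint. ■

## 4. A Lower Bound for Strongly Locking Learners

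**Theorem 2** *For every $n\ge3$ there are a class $\mathcal L$ and a total learner $h$ with the following properties.*

(i) *The learner $h$ $\mathbf{TxtGMonSmc}_n\mathbf{Bc}$-learns $\mathcal L$. It is consistent on all texts, and it abandons a correct conjecture at most once on each text for a member of $\mathcal L$.*

(ii) *No strongly $\mathbf{Bc}$-locking learner $\mathbf{TxtGMonSmc}_{2n-4}\mathbf{Bc}$-learns $\mathcal L$.*

The idea is as follows. We show an opponent $g$ fresh numbers, one at a time. It must either pay a mind change for each of them or guess one in advance. When it guesses a number, we withhold that number from the next several possible targets. For all these targets, $g$ has then already spent a mind change. With $n-1$ numbers withheld, $g$ cannot pay for $n-2$ fresh numbers, so it has to guess again. Now we can release the oldest withheld number and repeat.

Between these rounds we extract guesses on side branches and never release them. This prevents $g$ from locking. The learner $h$ also guesses in advance, but it stops doing so after it has visited one side branch. From then on it can afford the $n-2$ fresh numbers of a round.

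### 4.1. The Construction

Let $d=2n-2$. Put $c_k=d$ for $k\le d$ and $c_k=n-2$ for $k>d$. For each $e$ we run a separate effective construction against $g=\varphi_e$, using the numbers $b_{k,i}=\langle e,k,i\rangle$. We suppress $e$ in the notation.

The construction enumerates a set $C$ and sets $B_0,B_1,\dots$, all initially empty. It starts with $\sigma_0=\varepsilon$. *Round* $k$ consists of four steps.

1. Let $\tau_{k,0}$ be $\sigma_k$ followed by a list of the current members of $C$.
2. For $i=1,\dots,c_k$ in turn, enumerate $b_{k,i}$ into $B_k$ and search for a sequence of the form $\tau_{k,i}=\tau_{k,i-1}\diamond b_{k,i}\diamond\#^t$ with $b_{k,i}\in W_{g(\tau_{k,i})}$.
3. Search for an $i$ with $1\le i<c_k$ and $b_{k,i+1}\in W_{g(\tau_{k,i})}$. For the first one found, put $\tau_k=\tau_{k,i}$, $x_k=b_{k,i+1}$ and $Y_k=\{b_{k,1},\dots,b_{k,i}\}$.
4. If $k$ is even, put $\sigma_{k+1}=\tau_k$ and add $Y_k$ to $C$. If $k$ is odd, put $\sigma_{k+1}=\sigma_k$. Moreover, if $j=k-d\ge0$, add $B_j$ to $C$ if $j$ is even, and add $Y_j$ to $C$ if $j$ is odd.

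All searches are dovetailed and may run forever. During round $k$, call a round $j$ *recent* if $k-d\le j<k$, and *old* if $j<k-d$.

In parallel with Steps 1–3 we watch the pair $(k,b_{k,1})$ and the pairs $(j,x_j)$ for all recent even $j$. If we discover $w\in W_{g(\sigma_j)}$ for a watched pair $(j,w)$, the whole construction for $e$ is *aborted*. In that case we fix this pair and put

$$F=\mathrm{content}(\sigma_j),\qquad U=\Big(\bigcup_i B_i\Big)\setminus\{w\}.$$

By induction on $k$, the following invariants hold during Steps 1–3 of round $k$.

- **(I1)** We have $C\subseteq\bigcup_{j<k}B_j$. For even $j$, the set $C\cap B_j$ is $B_j$ if $j$ is old and $Y_j$ if $j$ is recent. For odd $j$, it is $Y_j$ if $j$ is old and $\emptyset$ if $j$ is recent.
- **(I2)** For all $j\le k$, we have $\mathrm{content}(\sigma_j)\subseteq C\cap\bigcup_{i<j}B_i$.

From now on, $C$ and $B_k$ denote the sets of all numbers ever enumerated into them. Let $\mathcal L=\bigcup_e\mathcal L_e$, where

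$$\mathcal L_e=\begin{cases}
\{F,\ F\cup\{w\}\},&\text{if the construction is aborted;}\\
\{C\cup B_k\},&\text{if round }k\text{ runs forever;}\\
\{C\},&\text{if all rounds are completed.}
\end{cases}$$

We now define $h$. On sequences with empty content it conjectures $\emptyset$. Otherwise it reads $e$ from the first number in its input $\sigma$. Let $\mathrm{top}(\sigma)$ be the largest second component of a number in $\sigma$. Call $\sigma$ *careful* if it has a prefix $\sigma'$ with nonempty content such that $\mathrm{top}(\sigma')$ is odd and smaller than $\mathrm{top}(\sigma)$. Extensions of careful sequences are careful. Put

$$E(\sigma)=\begin{cases}C\cup\mathrm{content}(\sigma),&\text{if }\sigma\text{ is careful;}\\ C\cup\mathrm{content}(\sigma)\cup B_{\mathrm{top}(\sigma)},&\text{otherwise;}\end{cases}$$

$$W_{h(\sigma)}=\begin{cases}
F\cup\mathrm{content}(\sigma),&\text{if the construction is aborted within time }|\sigma|;\\
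E(\sigma)\cup U,&\text{if it is aborted later;}\\
E(\sigma),&\text{if it is never aborted.}
\end{cases}$$

These sets are uniformly c.e. The first case is decidable. In the other two we enumerate $E(\sigma)$ and add $U$ once an abort is observed. Clearly $h$ is consistent on all texts.

### 4.2. The Three Outcomes

We treat each outcome in a lemma. We say that $h$ *handles* a language if it behaves as in Theorem 2(i) on all texts for it. When listing the conjectures of $h$, we omit repetitions and the initial conjectures for $\emptyset$.

The first lemma uses the familiar way of defeating a monotone learner, which is to make it drop a number that is presented afterwards.

**Lemma 3** *If the construction is aborted, then $h$ handles both members of $\mathcal L_e$, and $g$ does not $\mathbf{TxtGMonBc}$-learn $\mathcal L_e$.*

**Proof** Let $(j,w)$ be the pair causing the abort. The second component of $w$ is $j$. By (I1) we have $w\notin C$. By (I2), all members of $F$ have second component less than $j$, so $w\notin F$ and $F\subseteq U$.

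Suppose $g$ learns $F$. Then $W_{g(\sigma_j\diamond\#^t)}=F$ for some $t$, whereas $w\in W_{g(\sigma_j)}$. Thus $g$ violates **Mon** on the text $\sigma_j\diamond\#^t\diamond w\diamond\#^\infty$ for $F\cup\{w\}$.

Regarding $h$, note that $\emptyset\ne\mathrm{content}(\sigma)\subseteq F$ implies $\mathrm{top}(\sigma)<j$ and hence $w\notin E(\sigma)$. Consider an input with nonempty content contained in $F\cup\{w\}$. If it is shorter than the time of the abort, $h$ conjectures $U$, and otherwise $F$, in both cases with $w$ added exactly if $w$ has been presented. So the conjectures form a subsequence of

$$U,\ U\cup\{w\},\ F\cup\{w\}\qquad\text{or}\qquad U,\ F,\ F\cup\{w\}$$

that ends with the target. They all contain $F$, and $w$ is never dropped. Hence $h$ is monotone, makes at most two semantic mind changes, and abandons a correct conjecture at most once. If the target is empty, $h$ is correct throughout. ■

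**Lemma 4** *If round $k$ runs forever, then $h$ handles $L=C\cup B_k$, and $g$ does not $\mathbf{TxtGSmc}_{2n-4}\mathbf{Bc}$-learn $L$.*

**Proof** We begin with $g$. If the search for some $\tau_{k,i}$ never ends, then $\tau_{k,i-1}\diamond b_{k,i}\diamond\#^\infty$ is a text for $L$ on which almost all conjectures of $g$ omit $b_{k,i}$.

Otherwise Step 3 never ends. Consider the text $\tau_{k,c_k}\diamond\#^\infty$ for $L$; we may assume that $g$ is defined on all its prefixes. For $1\le i<c_k$ we have

$$b_{k,i+1}\in W_{g(\tau_{k,i+1})}\setminus W_{g(\tau_{k,i})}.$$

Since $W_{g(\tau_{k,1})}\neq\emptyset$, this gives $c_k-1$ semantic mind changes. For $k\le d$, these are already $2n-3$.

Now let $k>d$. There are exactly $n-1$ recent even rounds $j$, and they satisfy $j\ge2$. As there is no abort,

$$x_j\in W_{g(\sigma_{j+1})}\setminus W_{g(\sigma_j)}\ \text{ for each such }j,\qquad b_{k,1}\in W_{g(\tau_{k,1})}\setminus W_{g(\sigma_k)}.$$

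All the displayed changes occur in disjoint intervals of the text. They all count, because $x_0\in W_{g(\sigma_1)}$. Their number is $(n-3)+(n-1)+1=2n-3$.

We turn to $h$ and fix a text for $L$. While the top of the input is less than $k$, its content lies in $C$ and the conjecture meets $L$ exactly in $C$. Once the top is $k$, it no longer changes whether the input is careful. From then on the conjecture is either always $L$ or always $C\cup\mathrm{content}(\sigma)$. So $h$ is monotone, converges to $L$ and never abandons $L$. It remains to count its mind changes.

*Case 1: No prefix of the text has an odd top less than $k$.* Then no prefix is careful. The conjectures are sets $C\cup B_j$ for increasing even $j<k$, followed by $L$. By (I1), $C\cup B_j=C$ for old even $j$. At most $n-1$ even rounds are recent. This leaves at most $n+1$ successive conjectures.

*Case 2: Some prefix has an odd top $j<k$.* Take the least such $j$. Then $C\cap B_j\ne\emptyset$, so $j$ is old by (I1). It follows that $k>d$, hence $|B_k|\le n-2$, and that $B_i\subseteq C$ for all even $i<j$. Thus $h$ conjectures $C$ while the top is below $j$, and $C\cup B_j$ while it equals $j$. Afterwards the input is careful, and the conjectures increase within the range from $C$ to $C\cup B_k$. This last phase has at most $n-1$ different conjectures. Again there are at most $n+1$ in total. ■

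**Lemma 5** *If all rounds are completed, then $h$ handles $C$, and $g$ is not strongly $\mathbf{Bc}$-locking on $C$.*

**Proof** Every round eventually becomes old. So $C\cap B_k$ is $B_k$ for even $k$ and $Y_k$ for odd $k$. In particular, the top is unbounded along every text for $C$.

On such a text, $h$ conjectures $C$ until the top first takes an odd value $j$, if it ever does. It then conjectures $C\cup B_j$ until the top increases, and $C$ from there on. All these sets contain $C$, so $h$ handles $C$.

The sequences $\sigma_0\sqsubseteq\sigma_1\sqsubseteq\cdots$ converge to a text $T$. Its content is $C$, by (I2) and Step 1 of the even rounds. For every odd $k$ we have

$$\sigma_k\sqsubseteq\tau_k\in\mathrm{Seq}(C)\qquad\text{and}\qquad x_k\in W_{g(\tau_k)}\setminus C.$$

Hence no prefix of $T$ is a **Bc**-locking sequence for $g$ on $C$. ■

Every learner is some $\varphi_e$, so Lemmas 3–5 prove Theorem 2. Since $2n-4\ge n$ for $n\ge4$, Proposition 1 now gives the answer to the question of Kötzing et al. (2017).

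**Corollary 6** *Let $n\ge4$ and $\delta=\mathbf{MonSmc}_n$. Then $\delta$ is semantic and allows for simulation on equivalent text, but some $\mathbf{TxtG}\delta\mathbf{Bc}$-learnable class has no strongly $\mathbf{Bc}$-locking $\mathbf{TxtG}\delta\mathbf{Bc}$-learner.*

By Theorem 2(i), the normal form still fails if $\delta$ additionally demands consistency and permits only one abandonment of a correct conjecture.

## 5. Upper Bounds

We first show that a bound on semantic mind changes is, on its own, compatible with strong locking.

**Theorem 7** *From a program for a learner $h$ one can compute a program for a total learner $f$ such that, for all $n$ and $L$, if $h$ $\mathbf{TxtGSmc}_n\mathbf{Bc}$-learns $L$, then so does $f$, and $f$ is strongly $\mathbf{Bc}$-locking on $L$.*

The classical method extends a sequence whenever some extension causes a mind change (Blum and Blum, 1975; Fulk, 1990; Kötzing and Palenta, 2016). Detecting a semantic mind change, however, takes a halting oracle. We run the search with all finite approximations to that oracle and conjecture a single set covering the conjectures of all runs. This set is allowed to change only when every remaining run has passed a further mind change of $h$. The details are in Appendix A.

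To restore monotonicity, we let a strongly locking learner decide which new elements a monotone learner may adopt. For learners $h$ and $f$, define the *filtered learner* $g$ by

$$W_{g(\varepsilon)}=W_{h(\varepsilon)},\qquad W_{g(\sigma\diamond x)}=W_{h(\sigma\diamond x)}\cap\big(W_{g(\sigma)}\cup W_{f(\sigma\diamond x)}\big).$$

We say that $f$ *gains* at position $t$ of a text $T$ if $W_{f(T[t+1])}\not\subseteq W_{f(T[t])}$.

**Lemma 8** *Suppose $h$ $\mathbf{TxtGMonBc}$-learns $L$ and $f$ is strongly $\mathbf{Bc}$-locking on $L$. Then $g$ $\mathbf{TxtGMonBc}$-learns $L$ and is strongly $\mathbf{Bc}$-locking on $L$. On a text for $L$, every semantic mind change of $g$ is a semantic mind change of $h$ or a position where $f$ gains.*

**Proof** Fix a text $T$ for $L$. Let $H_t$, $F_t$ and $G_t$ be the sets conjectured on $T[t]$ by $h$, $f$ and $g$. By definition, $H_t\cap F_t\subseteq G_t\subseteq H_t$. Since $G_t\cap L\subseteq H_t\cap L\subseteq H_{t+1}$, we get $G_t\cap L\subseteq G_{t+1}$. So $g$ is monotone.

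Choose $t$ such that $H_t=L$ and $T[t]$ is a **Bc**-locking sequence for $f$. Then $G_t=L$. On all extensions of $T[t]$ in $\mathrm{Seq}(L)$, the learner $f$ conjectures $L$ and the monotone learner $h$ conjectures a superset of $L$. By induction on the length, $g$ conjectures $L$ on all of them.

Finally, if $H_{t+1}=H_t$ and $F_{t+1}\subseteq F_t$, then $G_{t+1}=G_t\cup(H_t\cap F_{t+1})=G_t$. Moreover, $H_j$ is nonempty whenever $G_j$ is. This proves the last claim. ■

Every **TxtGBc**-learnable class has a partially set-driven learner (see Doskoč and Kötzing, 2020a), and hence a strongly **Bc**-locking one (Kötzing et al., 2017, Theorem 6). So Lemma 8 shows that **Mon** on its own is compatible with strong locking as well. We claim no novelty for this consequence; see Doskoč and Kötzing (2022), who show that monotone **Bc**-learning implies non-U-shaped learning. What we need from the lemma is the count of mind changes.

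Together with Theorem 7, the lemma gives a bound of $2n$. We save two more mind changes by filtering only after a U-shape of $h$ has been located.

**Theorem 9** *Let $n\ge2$. Every $\mathbf{TxtGMonSmc}_n\mathbf{Bc}$-learnable class has a strongly $\mathbf{Bc}$-locking $\mathbf{TxtGMonSmc}_{2n-2}\mathbf{Bc}$-learner.*

**Proof** Let $h$ $\mathbf{TxtGMonSmc}_n\mathbf{Bc}$-learn the class. For a sequence $\rho$, let $f_\rho$ be the result of applying Theorem 7 to the learner $\sigma\mapsto h(\rho\diamond\sigma)$.

A *candidate* is a tuple $(\rho_1,\rho_2,\rho_3,x)$ such that

$$\rho_1\sqsubseteq\rho_2\sqsubseteq\rho_3,\qquad \mathrm{content}(\rho_3)\ne\emptyset,\qquad W_{h(\rho_1)}\ne\emptyset,\qquad x\in W_{h(\rho_2)}.$$

It is *valid* if $x\notin W_{h(\rho_1)}\cup W_{h(\rho_3)}$. Both the set of candidates and the set of invalid candidates are c.e.

While reading a text $T$, we keep a list. At time $t$ we append all new candidates that are enumerated within $t$ steps and satisfy $\mathrm{content}(\rho_3)\subseteq\mathrm{content}(T[t])$. The *current* candidate is the first entry not seen to be invalid within $t$ steps.

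We put $W_{f(T[t])}=W_{f_{\rho_3}(T[t])}$ if

- there is a current candidate $(\rho_1,\rho_2,\rho_3,x)$,
- within $t$ steps some conjecture of $f_{\rho_3}$ on a prefix of $T[t]$ is seen to be nonempty, and
- the current candidate is valid.

Otherwise we put $W_{f(T[t])}=\mathbb N$. This is effective: the first two conditions are decidable, and we enumerate $\mathbb N$ as soon as the third is refuted. Let $g$ be the filtered learner obtained from $h$ and $f$, and let $L$ be in the class.

*Case 1: No valid candidate has $\rho_3\in\mathrm{Seq}(L)$.* On texts for $L$, the learner $f$ always conjectures $\mathbb N$, so $g$ and $h$ conjecture the same sets. As $n\le2n-2$, it suffices to show that $h$ is strongly **Bc**-locking on $L$. This is clear for $L=\emptyset$, which has only one text.

Let $L\ne\emptyset$. Suppose some $\rho_1\in\mathrm{Seq}(L)$ with $W_{h(\rho_1)}=L$ is not a **Bc**-locking sequence. By **Mon**, it has an extension $\rho_2\in\mathrm{Seq}(L)$ whose conjecture contains some $x\notin L$. Extend $\rho_2$ to some $\rho_3\in\mathrm{Seq}(L)$ with nonempty content and $W_{h(\rho_3)}=L$. This yields a valid candidate, a contradiction. So $h$ locks with its first correct conjecture.

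*Case 2: Some valid candidate has $\rho_3\in\mathrm{Seq}(L)$.* Then $L\neq\emptyset$. Fix a text for $L$. The first valid entry $(\rho_1,\rho_2,\rho_3,x)$ of the list eventually becomes current, and it then stays current on every continuation of the input.

Along $\rho_3$, the learner $h$ makes at least two semantic mind changes. Hence $\sigma\mapsto h(\rho_3\diamond\sigma)$ learns $L$ with at most $n-2$. The same holds for $f_{\rho_3}$, which is strongly **Bc**-locking on $L$.

The learner $f$ conjectures $\mathbb N$ up to some point at or after the first nonempty conjecture of $f_{\rho_3}$. From that point on it copies $f_{\rho_3}$ on every continuation. So $f$ is strongly **Bc**-locking on $L$ and gains at most $n-2$ times on each text for $L$. Lemma 8 completes the proof. ■

Theorems 2 and 9 together give the following.

**Corollary 10** *Let $n\ge3$. The least $m$ such that every $\mathbf{TxtGMonSmc}_n\mathbf{Bc}$-learnable class has a strongly $\mathbf{Bc}$-locking $\mathbf{TxtGMonSmc}_m\mathbf{Bc}$-learner is $2n-3$ or $2n-2$.*

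## 6. Conclusion and Future Work

Strong locking can be assumed under all delayable restrictions if convergence is syntactic, or if the learner is partially set-driven. We showed that this fails for behaviorally correct learners with full information. Monotonicity and a bound on semantic mind changes each permit the normal form. When both are imposed, the number of mind changes doubles in the worst case, up to an additive constant. In particular, the semantic delayable restrictions that permit the normal form are not closed under conjunction.

We have not decided which of the two values in Corollary 10 is correct. The first open instance is whether $\mathbf{MonSmc}_3$ permits the normal form. It would also be interesting to know whether cautious learners can be made strongly **Bc**-locking with a bounded increase in semantic mind changes.

## Appendix A. Omitted Proofs

**Proof of Theorem 7** Write $H(u)=W_{h(u)}$. For a set $A$ of sequences, let $V(A)$ be the least set $V$ such that $H(u\diamond\tau)\subseteq V$ for all $u\in A$ and $\tau\in\mathrm{Seq}(V)$. From an enumeration of $A$ one can enumerate $V(A)$. Minimality gives two facts.

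- **(V1)** If every member of $A'$ has a prefix in $A$ and has content within $V(A)$, then $V(A')\subseteq V(A)$.
- **(V2)** If $A$ is a nonempty set of **Bc**-locking sequences for $h$ on $L$, then $V(A)=L$.

*Levels.* While reading a text $T$, we search for levels $0,1,2,\dots$ in turn. Level $i$ consists of a set $D_i$ and a map $R_i$ on a finite set $N_i$ of sequences. Here $N_0=\{\varepsilon\}$ and, for $i>0$,

$$N_i=\{u\diamond\tau\mid u\in\mathrm{range}(R_j)\text{ for some }j<i,\ \tau\in\mathrm{Seq}(D_{i-1}),\ |\tau|\le i\}.$$

The set $D_i$ must be a nonempty finite subset of $\mathrm{content}(T)$ that contains $\mathrm{content}(T[i])$ and all earlier $D_j$. For all $u\in N_i$ we require

$$u\sqsubseteq R_i(u)\qquad\text{and}\qquad\mathrm{content}(R_i(u))\subseteq D_i\subseteq H(R_i(u)).\tag{1}$$

These conditions are semi-decidable from $T$. We dovetail the search so that its first $t$ steps use only $T[t]$.

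If $h$ learns $L\ne\emptyset$ and $T$ is a text for $L$, then every level is found. Indeed, each $u\in N_i$ has an extension in $\mathrm{Seq}(L)$ with conjecture $L$, and a sufficiently large finite subset of $L$ then serves as $D_i$.

*Runs.* By recursion on $i$ we define a c.e. set $A_i\subseteq\mathrm{range}(R_i)$, a c.e. set $G_i$ of numbers, and whether level $i$ is *marked*. Indices for $A_i$ and $G_i$, and a semi-decision procedure for "$i$ is unmarked", will be computable from levels $0,\dots,i$.

For $i>0$, let $Q_i$ be the following finite list of semi-decidable statements:

- $D_i\subseteq G_{i-1}$;
- "$j$ is unmarked", for $0<j<i$;
- $u\in A_j$, for $j<i$ and $u\in\mathrm{range}(R_j)$;
- $x\in H(v)$, for $v\in N_i$ and $x\le i$.

For $s\in\mathbb N\cup\{\infty\}$, a statement is *$s$-confirmed* if its procedure halts within $s$ steps. So the $\infty$-confirmed statements are the true ones. Let $t_i^s$ be the maximum of $i$ and the halting times of all $s$-confirmed statements in $Q_1,\dots,Q_i$.

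*Run* $s$ produces one sequence $u_i^s$ per level, starting with $u_0^s=R_0(\varepsilon)$. At level $i>0$, let $a<i$ be the largest level that is not $s$-confirmed to be unmarked. The run *jumps* at level $i$ if all of the following hold.

- It is not *busy*, where busy means that it has jumped at some level $j<i$ with $t_j^s\ge i$.
- The statement $D_i\subseteq G_{i-1}$ is $s$-confirmed.
- There are a sequence $u$ with $u\in A_a$ $s$-confirmed, a $\tau\in\mathrm{Seq}(D_{i-1})$ with $|\tau|\le i$, and an $x\le i$, such that exactly one of $x\in H(u)$ and $x\in H(u\diamond\tau)$ is $s$-confirmed.

If the run jumps, put $u_i^s=R_i(u\diamond\tau)$ for the least such triple $(u,\tau,x)$. Otherwise put $u_i^s=R_i(u_{i-1}^s)$.

Runs with finite $s$ are computable. Up to level $j$, a run depends only on which statements of $Q_1,\dots,Q_j$ are confirmed. Therefore:

$$\text{every run }s\ge t_j^\infty\text{ coincides with run }\infty\text{ up to level }j.\tag{2}$$

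*Marks and conjectures.* Level $0$ is marked. A level $i>0$ is marked if at least one of the following holds.

- **(M1)** $D_i\not\subseteq G_{i-1}$.
- **(M2)** Run $\infty$ jumps at some level $j\le i$ with $t_j^\infty=i$.

The failure of (M1) is semi-decidable. Condition (M2) holds exactly if, for some $j\le i$, run $i$ jumps at $j$, we have $t_j^i=i$, and every true statement of $Q_1,\dots,Q_j$ is $i$-confirmed. So its failure is semi-decidable too. We complete the recursion with the c.e. sets

$$A_i=\{u_i^s\mid i\le s<\infty\},\qquad G_i=\bigcup\{V(A_a)\mid a\le i\text{ and all levels in }(a,i]\text{ are unmarked}\}.$$

For every $u\in A_i$ we have

$$\emptyset\neq D_i\subseteq H(u)\subseteq G_i.\tag{3}$$

On input $T[t]$, the learner $f$ conjectures $G_i$ for the last level $i$ found within $t$ steps, and $\emptyset$ if there is none. On the text for $\emptyset$ it is always correct. So assume that $h$ $\mathbf{TxtGSmc}_n\mathbf{Bc}$-learns $L\neq\emptyset$, and let $T$ be a text for $L$.

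*Claim 1. If $a$ is marked and $i\ge a$, then every member of $A_i$ has a prefix in $A_a$. If moreover no level in $(a,i]$ is marked, then $G_i=V(A_a)$.*

We use induction on $i$; the case $i=a$ is immediate. Let $s\ge i>a$. If run $s$ does not jump at $i$, then $u_i^s$ extends $u_{i-1}^s\in A_{i-1}$. If it jumps, then $u_i^s$ extends a member of some $A_{a'}$ with $a\le a'<i$, because $a$ is never confirmed to be unmarked. This gives the first part. For the second, (M1) fails at $i$, so $D_i\subseteq G_{i-1}=V(A_a)$. By (1) and (V1), $V(A_i)\subseteq V(A_a)$. Hence $G_i=G_{i-1}\cup V(A_i)=V(A_a)$.

Let $m(i)$ be the number of marked levels in $(0,i]$, and let $c(u)$ be the number of semantic mind changes of $h$ along $u$. By Claim 1, all members of all $A_i$ extend $R_0(\varepsilon)$, whose conjecture is nonempty. So every change of the conjectured set beyond $R_0(\varepsilon)$ counts.

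*Claim 2. For all $i$ and all $u\in A_i$, we have $c(u)\ge m(i)$.*

We use induction on $i$; the case $i=0$ is trivial. Let $u=u_i^s$ with $s\ge i>0$, and let $a$ be the last marked level before $i$. By Claim 1, $u$ has a prefix $v\in A_a$, and $c(v)\ge m(a)=m(i-1)$. This suffices if $i$ is unmarked. If (M1) holds at $i$, then $H(v)\subseteq V(A_a)=G_{i-1}$ does not contain $D_i$, while $H(u)$ does. Hence $c(u)\ge m(i-1)+1$.

Now suppose (M2) holds at $i$ because of a jump at level $j$. Run $\infty$ uses correct information, so $u_j^\infty$ extends a member of $A_{a'}$ across an actual mind change, where $a'$ is the last marked level before $j$. By (2) and the induction hypothesis,

$$c(u_j^s)=c(u_j^\infty)\ge m(j-1)+1.$$

Run $s$ is busy at all levels in $(j,i]$, so $u_j^s\sqsubseteq u_{j+1}^s\sqsubseteq\dots\sqsubseteq u_i^s$. For each $k\in(j,i]$ satisfying (M1), we get $H(u_{k-1}^s)\ne H(u_k^s)$ from (3). If there are $q$ such levels, then $c(u)\ge m(j-1)+1+q$.

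It remains to see that at most $q+1$ levels in $[j,i]$ are marked. Condition (M1) fails at $j$, since run $\infty$ jumps there. An earlier jump of run $\infty$, at $j'<j$, has $t_{j'}^\infty<j$, since the run is not busy at $j$. A later jump, at $j'>j$, has $t_{j'}^\infty\ge j'>i$, since the run is busy throughout $(j,i]$. So $i$ is the only level in $[j,i]$ satisfying (M2). This proves Claim 2.

All members of $A_i$ lie in $\mathrm{Seq}(L)$, so Claim 2 gives $m(i)\le n$ for all $i$. By Claim 1, the sets $G_i$ change only at marked levels. Thus $f$ makes at most $n$ semantic mind changes on $T$.

*Locking.* Let $a$ be the last marked level. Beyond $a$, condition (M1) fails. Also, run $\infty$ neither jumps nor is busy beyond $a$, as either would produce a later marked level.

Suppose $H(u)\ne H(u\diamond\tau)$ for some $u\in A_a$ and $\tau\in\mathrm{Seq}(L)$. The sets $D_i$ exhaust $L$, so run $\infty$ would jump at a sufficiently large level, a contradiction. Hence $H$ is constant on the extensions of each $u\in A_a$ within $\mathrm{Seq}(L)$. As $h$ learns $L$, this constant value is $L$. So $A_a$ consists of **Bc**-locking sequences for $h$ on $L$.

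Choose $t$ such that level $a$ is found within $t$ steps, and let $T'$ be any text for $L$ that extends $T[t]$. On $T'$ the levels $0,\dots,a$ are the same as on $T$. So $a$ is still marked and $A_a$ is unchanged. By Claim 1, applied to $T'$, every $A_i$ with $i\ge a$ consists of extensions in $\mathrm{Seq}(L)$ of members of $A_a$, and thus of **Bc**-locking sequences. By (V2) and Claim 1, $G_i=L$ for all $i\ge a$. Hence $T[t]$ is a **Bc**-locking sequence for $f$ on $L$. ■
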